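# It Takes a Secret: Sound Verification in Every Equilibrium without Ground Truth, When Cheating Saves Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outsourced computation on blockchains relies on paid verifiers, who have little reason to check a prover they believe to be honest. Peer prediction addresses this Verifier's Dilemma without ground truth by making honest verification one equilibrium. Other equilibria remain, in which invalid proofs pass and the participants earn more.

We give a mechanism that never inspects a proof and yet adopts no invalid proof in any Nash equilibrium, even after an arbitrary finite conversation between the prover and the verifier. It needs three things: cheating saves a known fraction of the cost of the task, that cost is approximately known, and the client can make the prover an offer whose terms she cannot prove to others. Given a sound off-chain audit, large enough stakes and an arbitrarily small chance that the prover simply follows the protocol, every equilibrium also gets the task done at nearly its cost. Side contracts that have no outside funding and cannot observe the client's dealings raise the pair's joint utility by only a small, tunable fraction of the cost. We prove approximate soundness under mediators, Sybil verifiers and unknown cost, and show that every equilibrium of a one-phase mechanism without secrets has a fraudulent counterpart when invalid proofs are free.

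## 1. Introduction

A client who buys a computation from an anonymous *prover* usually cannot check the result. Decentralized AI protocols such as opML (Conway et al., 2024) and Proof-of-Learning (Zhao, Fang et al., 2024) therefore hire a *verifier*. Checking is expensive, so a verifier who expects honesty will skip it, and a prover who expects this will cheat. This is the Verifier's Dilemma (Luu et al., 2015).

Zhao, Chen and Zhou (2024) ask whether the dilemma can be resolved when no trusted party ever learns whether a proof is valid. They place random *flags* in proofs and score the verifiers' reports against one another, which makes honest verification a robust equilibrium. Three obstacles separate this guarantee from a secure system.

- **Other equilibria.** Under the scoring matrix they compute for Proof-of-Learning, an honest verifier has utility $0.2$. It is also a strict equilibrium for every verifier to report "valid" without looking, and then each has utility $2.069$.
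- **Shortcuts and leaks.** Their verifier either performs the whole check or learns nothing. A real verifier may find the flags without checking validity, or hear them from the prover.
- **Bribes.** A prover who skips the computation can share the savings with the verifier.

These obstacles appear to be inherent. A mechanism that sees only reports cannot distinguish an honest execution from a staged one with the same reports.

There is, however, one difference that the mechanism can probe. In a staged execution, *being accepted is cheap for the prover*. She will take the job at a price below the honest cost, which an honest prover would refuse. Our mechanism secretly offers such a price half of the time and makes the verifier pay it. Any password or blind spot that lets a cheap proof through can then be used against the verifier, and she cannot afford to leave it open.

### 1.1 Our Contribution

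We introduce the *secret-wager mechanism*. It uses one prover, one verifier and a one-bit verdict. It needs no flags and no model of what the verifier observes. Table 1 compares it with earlier designs.

| | Ground truth | Guarantee | Main further assumptions |
|---|---|---|---|
| Conway et al. (2024) | in disputes | mixed equilibrium with some cheating | correct arbitration |
| Dong et al. (2017) | in disputes | honesty is the unique sequential equilibrium | known cost, cheaper cheating, a specified collusion contract |
| Rahman (2012) | none | near-honesty in some equilibrium | secret recommendations |
| Zhao, Chen and Zhou (2024) | none | honesty in some equilibrium | flags, known observation model |
| This paper | none | no invalid proof adopted in any equilibrium with direct talk | approximately known cost, cheaper cheating, unprovable offer |

*Table 1: Mechanisms for costly verification.*

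Let $G$ be the cost of the task, let every invalid proof save at least $\gamma G$, and let $\delta\le\gamma/8$ be a design parameter. Players are risk neutral and meet once. In results 1–3 the client knows $G$ up to a factor $1+\delta/2$.

1. **Every equilibrium is sound (Theorem 1).** Under any finite direct conversation, no invalid proof is adopted in any Nash equilibrium, and the client pays less than $(1+2\delta)G$. If an audit exists, stakes are large enough and the prover follows the protocol with some small positive probability, then in every equilibrium she answers every real offer with a valid proof.
2. **One independent verifier suffices (Theorem 2).** Suppose the prover controls all but one of $n$ verifiers, and the players share any mediator but make no transfers. A real offer then draws an invalid proof with probability at most $3\delta/\gamma$.
3. **Bribery gains almost nothing (Theorem 3).** Consider any enforceable side contract that has no outside funding and cannot observe the client's dealings. In every equilibrium, the joint utility of the prover and the verifier is at most $\frac52\delta G$. This coalition consists of all the players.
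4. **The cost need not be known (Theorem 4).** If the prover bids for the task and follows the protocol with a small probability $\epsilon>0$, result 1 holds up to errors of order $\epsilon+\delta$, with larger stakes.
5. **A secret is necessary (Theorem 5).** Suppose invalid proofs are free and a mediator can read the messages of a one-phase mechanism. Then every equilibrium has a counterpart with the same payments in which all proofs are invalid.

## 2. Background and Related Work

**The Verifier's Dilemma.** TrueBit (Teutsch and Reitwießner, 2019) keeps verifiers attentive with forced errors and settles disputes on chain. Dong et al. (2017) reward a server for betraying a collusion. Like us, they assume that the cost is known and that cheating is cheaper, but they need a trusted party who can recompute the task. Rational proofs (Azar and Micali, 2012) need a client who evaluates part of the computation, and prover–verifier games (Anil et al., 2021) need true labels. The survey of Zhao (2026) notes that flags leave a problem open when a verifier can obtain the result from someone else.

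**Peer prediction.** Miller et al. (2005) elicit information without ground truth. Jurca and Faltings (2009) and Han et al. (2025) study coalitions of reporters. Gao et al. (2019) show that shared cheap signals create equilibria that reporters prefer to honesty, and Theorem 5 is an argument of the same kind. Yu and Zhang (2026) counter cheap signals that the principal can sample herself. We need no knowledge of the cheap signals.

**Secret contracts.** The closest earlier work is Rahman (2012). His principal occasionally tells a worker, in secret, to shirk, and pays the monitor for noticing. He also observes that the two could undo this by talking, and suggests payments under which the worker prefers to mislead the monitor. Our test rounds build on both ideas. His results concern the existence of an obedient equilibrium. Ours concern all equilibria, for arbitrary ways of cheating and checking, and extend to side contracts.

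Ortner and Chassang (2018) and von Negenborn and Pollrich (2020) hinder collusion by creating private information between the colluders, in models where the monitor is informed for free. Using a random price to reveal a valuation goes back to Becker et al. (1964). Matsushima (2008) uses a slight preference for honesty to select equilibria. Greenblatt et al. (2024) plant attacks to expose colluding AI monitors. Budget balance obstructs our colluders much as it obstructs the team of Holmström (1982).

## 3. Basic Modeling of Prover–Verifier Games

The client commits to a mechanism. Each player maximizes her expected payment minus her cost.

**Technology.** The prover either abstains at no cost or chooses a *submission* $x$ from a finite set $X$, at cost $e(x)\ge0$. A submission is a proof together with a plan for answering questions about it, and it is either *valid* or *invalid*.

The verifier chooses a *procedure* $y$ from a finite set $Y$, which runs only if there is a submission. It rejects $x$ with probability $r(x,y)$ and has expected cost $k(x,y)\ge0$. Accepting blindly and rejecting blindly are free procedures. Otherwise $X$ and $Y$ are arbitrary, so they may include partial work, hidden passwords, interactive checks and shortcuts. The players know the technology. The client knows only the numerical parameters below.

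**Assumption 1 (Cheating saves cost).** A valid submission exists. Every valid submission costs $G>0$, and every invalid one costs at most $(1-\gamma)G$, where $\gamma\in(0,1]$.

**Assumption 2 (Audit).** Some procedure costs at most $c$, accepts every valid submission, and rejects every invalid one with probability at least $\kappa>0$.

Assumption 2 is the completeness and probabilistic soundness assumed by Zhao, Chen and Zhou. Re-execution satisfies it with $c=G$ and $\kappa=1$. The client can neither run the audit nor tell whether it was run.

### 3.1 The Secret-Wager Mechanism

The mechanism $\mathrm{SW}(p,\delta,D)$ has a price $p$, a margin $\delta$ and a penalty $D$.

1. The verifier secretly decides whether to buy a *dry run*.
2. The client tosses a fair coin. If no dry run was bought, the coin makes the round *real* or a *test*.
3. The client privately tells the prover "test" in a test round and "real" otherwise. We call this message the *offer*.
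4. The prover abstains or submits. If she submits, the verifier accepts or rejects.

Let $\sigma$ and $\rho$ be the indicators of a submission and of a rejection. Define the *wager*
$$W=p\sigma-D\rho .$$
Table 2 gives the outcome. If no proof is adopted, the client may offer the task to a fresh pair.

| Round | Prover receives | Verifier receives | Client adopts the proof |
|---|---|---|---|
| real | $(1+\delta)p\sigma-2D\rho$ | $\delta W$ | if it is accepted |
| test | $W$ | $-W$ | never |
| dry run | $0$ | $-\delta p$ | never |

*Table 2: The mechanism* $\mathrm{SW}(p,\delta,D)$.

A test round is a bet between the two players and costs the client nothing. The dry run matters only when bribes are possible. Both private channels are *unprovable*: a player may say anything about her dealings with the client, but has no evidence of them.

Our standing condition on the parameters is
$$0<\delta\le\gamma/8,\qquad p<G\le(1+\delta/2)\,p,\qquad D\ge2p. \tag{1}$$
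It gives $(1-2\delta)p-(1-\gamma)G\ge(\gamma-\frac52\delta)p\ge\frac23\gamma p$. Under Assumption 1, therefore,
$$(1-2\delta)p-e(x)\ \ge\ \tfrac23\gamma p\qquad\text{for every invalid }x. \tag{2}$$

### 3.2 Communication and Collusion

**Direct conversation.** After the offer, the players exchange messages from finite sets for finitely many rounds. Messages may be simultaneous, and both players see the transcript $h$. They then choose $x$ and $y$.

In this setting the prover is *altruistic* with probability $\epsilon\in[0,1]$ and *strategic* otherwise. The verifier does not observe which. An altruistic prover sends uniformly random messages, submits a fixed valid proof when told "real", and abstains when told "test".

**Side arrangements.** A side arrangement is a finite randomized protocol run by a device that both players trust. The device may exchange private messages with them, before and after the offer, until they choose $x$ and $y$. It then observes $x$, $y$ and the verdict, and enforces transfers $s_P$ to the prover and $s_V$ to the verifier. On every path,
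$$b:=-s_P-s_V\ \ge\ 0 .$$
So money may be burned, but none enters from outside. The device does not observe the dry-run decision, the coin, the offer, the client's payments or the adoption decision. It is *transfer-free* if $s_P=s_V=0$. With side arrangements we take $\epsilon=0$.

All games are finite with perfect recall, and "equilibrium" means Nash equilibrium. Equilibria therefore exist, and we may describe them by behavior strategies.

## 4. Theoretical Guarantee: Soundness and Liveness in Every Equilibrium

**Theorem 1 (Main Theorem).** *Suppose Assumption 1 and condition (1) hold. Consider $\mathrm{SW}(p,\delta,D)$ with any direct conversation and $\epsilon\in[0,\frac12]$.*

*(i) Soundness. In every equilibrium, no invalid proof is submitted in a real round, so none is adopted. Both strategic players have nonnegative expected utility. The client pays less than $(1+2\delta)G$ in a real round and nothing in a test round.*

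*(ii) Liveness. Suppose also that Assumption 2 holds and*
$$D\ \ge\ \max\Big\{\frac p\kappa,\ \frac{16c}{\kappa\delta^2}\Big\}.$$
*If $\epsilon>0$, then in every equilibrium a real round produces a valid proof with probability one, and that proof is adopted with probability at least $1-\delta$. If $\epsilon=0$, some equilibrium has this property.*

The stakes do not depend on $\epsilon$, and soundness needs no altruists. Their only role is to remove idle equilibria, such as the one in which the verifier rejects everything and the prover abstains.

### 4.1 Why Tests Protect Real Rounds

Fix an equilibrium. Let $r_h(x)$ be the probability that $x$ is rejected after transcript $h$. The prover's utilities from submitting $x$ in the two kinds of round are
$$u_R(x,h)=(1+\delta)p-2Dr_h(x)-e(x),\qquad u_T(x,h)=p-Dr_h(x)-e(x).$$
They satisfy
$$2u_T-u_R=(1-\delta)p-e(x),\qquad u_R-u_T=\delta p-Dr_h(x). \tag{3}$$
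The rejection probability cancels from the first identity. Combining it with (2) gives
$$x\text{ invalid and }u_R(x,h)\ge0\quad\Longrightarrow\quad u_T(x,h)\ge\gamma p/3. \tag{4}$$
Whatever the verifier does, a cheat that breaks even in a real round is strictly profitable in a test. It remains to show that tests are never profitable.

Let $\pi_R(h)$ and $\pi_T(h)$ be the prover's best utilities after $h$. Both are nonnegative, since she may abstain. Let $\mu_R$ and $\mu_T$ be the laws of the transcript when a strategic prover is told "real" and "test". Let $\mu_A$ be its law when the prover is altruistic.

**Lemma 1 (Hedging).** *Let $D\ge p$. Under direct conversation or a transfer-free arrangement, the verifier's equilibrium utility is nonnegative and she never buys a dry run.*

**Lemma 2 (Tests are unprofitable).** *Let $\delta\le\frac18$, $D\ge2p$ and $\epsilon\le\frac12$. For every technology, $\pi_T(h)=0$ on the supports of $\mu_R$ and $\mu_T$.*

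**Lemma 3 (Valid proofs pass).** *Let Assumptions 1 and 2 hold, with $p<G$, $\delta\le\frac18$, $D\ge\max\{2p,p/\kappa\}$ and any $\epsilon$. Put $\beta=4c/(\kappa\delta D)$. Suppose that real-round submissions follow $h$ with positive probability and are all valid. Then their average rejection probability $\bar r_h$ satisfies $2D\bar r_h\le\beta p$, and*
$$\pi_R(h)\ \ge\ (1+\delta-\beta)p-G .$$

The three lemmas and Theorem 1 are proved in Appendices A.1–A.4. Lemma 2 is what makes soundness exact. It excludes even a rare, jointly chosen transcript on which the verifier looks away.

### 4.2 An Example

Suppose the prover can work at cost $G=100$ or submit free junk, and the verifier can vote blindly or re-execute at cost $100$. Take $\epsilon=0$, $\delta=\frac18$, $p=96$ and $D=1600$. The following is an equilibrium.

- The verifier re-executes with probability $0.06$ and otherwise accepts.
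- In a test round, the prover submits junk with probability $1/15$ and otherwise abstains. She earns $0$ either way, and this rate makes the verifier indifferent between re-executing and accepting.
- In a real round, the prover works and earns $8$. Junk would earn $-84$.

The client pays $120$ for a valid result. The mixed equilibrium of the Verifier's Dilemma is still present, but all of its cheating falls in rounds whose output is discarded. This is why Theorem 1 is consistent with the impossibility of a pure honest equilibrium with binary reports (Zhao, Chen and Zhou, 2024).

## 5. Robustness against Collusion

### 5.1 Mediators and Sybil Verifiers

A prover may secretly own verifier identities. We therefore extend the mechanism to $n$ verifiers, without the dry run. Let $\rho_i$ indicate rejection by verifier $i$, and put $W_i=p\sigma-D\rho_i$.

- With probability $\frac12$ the round is real. The prover receives $(1+\delta)p\sigma-2D\max_i\rho_i$, and verifier $i$ receives $\delta W_i/n$. A submission is adopted if nobody rejects it.
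- With probability $\frac1{2n}$ for each $i$, the round is a test of verifier $i$. She pays $W_i$ to the prover, and there are no other payments.

Only the prover is told which case occurred. Each verifier runs her own procedure.

**Theorem 2 (One Independent Verifier).** *Suppose Assumption 1 and condition (1) hold.*

*(i) Let the prover and any proper subset of the verifiers act as one player who maximizes their total utility. Under any transfer-free arrangement among the players, in every equilibrium, a real round draws an invalid submission with probability at most $3\delta/\gamma$.*

*(ii) Suppose also that Assumption 2 holds and $D\ge\max\{p/\kappa,\,16n^2c/(\kappa\delta^2)\}$. Without coalitions or communication, there is an equilibrium in which a real round adopts a valid proof with probability at least $1-\delta$.*

The proof is in Appendix A.5. By Lemma 1, the case $n=1$ also covers $\mathrm{SW}(p,\delta,D)$. The remaining verifier need not be honest. She need only look after her own money.

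### 5.2 Side Contracts

Tests alone do not stop bribery. The verifier could agree to accept any proof in return for a bribe slightly above $p$. The prover would pay it only in real rounds, just as she would otherwise work only in real rounds.

The dry run exposes this scheme. A bribed verifier gains whenever the prover is told "real", so she will pay a small fee to make that happen. Tests thus limit how much the prover can gain from a real round, and dry runs limit how much the verifier can gain. Transfers cancel when the two limits are added.

**Theorem 3 (Approximate Side-Contract-Proofness).** *Consider $\mathrm{SW}(p,\delta,D)$ with any technology and any side arrangement.*

*(i) In every equilibrium, the two players' expected utilities sum to at most $\frac52\delta p$.*

*(ii) Suppose Assumption 1 and condition (1) hold. In every equilibrium whose utilities have a nonnegative sum,*
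$$\Pr[\text{an invalid proof is adopted}]\ \le\ \frac{5\delta}{\gamma}+\frac{\mathbb E[k+b]}{\gamma G},$$
*where $k$ is the verifier's cost and $b$ is the money burned.*

The proof is in Appendix A.6. Utilities are nonnegative without an arrangement, so (i) bounds the gain from collusion, in the spirit of Chung and Shi (2023). For comparison, one person playing both roles with free invalid proofs would earn more than $p/2$. Part (ii) says that the pair can commit fraud at a substantial rate only by destroying almost everything the fraud saves.

## 6. Unknown Costs via Bidding

By Lemma 2 and (3), a strategic prover who submits in a real round at price $p$ has spent at least $(1-\delta)p$. The client can therefore let her name the price. Her margin is proportional to the price, so she wants to name the highest price she can justify. Only a valid proof justifies a price near $G$.

In the *bidding mechanism*, the prover first announces $p$ from a finite geometric grid of ratio $1+\delta^2$. The client then runs $\mathrm{SW}\big(p,\delta,8p/(\kappa\delta^3)\big)$. We assume only that the grid is wide enough to contain a point $p^*$ with
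$$p^*<G\le(1+\delta^2)p^* .$$
An altruistic prover bids $p^*$. Conversation takes place after the offer, as before.

**Theorem 4 (Unknown Cost).** *Suppose Assumptions 1 and 2 hold with $c\le G$, and let $0<\delta\le\gamma/8$ and $\epsilon\in(0,\frac12]$. Under any direct conversation, in every equilibrium of the bidding mechanism, a real round*

- *draws an invalid submission with probability at most $\epsilon$;*
- *adopts a valid proof with probability at least $1-2\epsilon-3\delta$; and*
- *costs the client at most $(1+4\delta)G$.*

The proof is in Appendix A.7. The mechanism depends only on $\delta$, $\kappa$ and the grid. In particular, the chance of fraud tends to zero with $\epsilon$ while the stakes stay fixed.

## 7. Necessity of the Cost Gap and the Secret

Some assumption on the cost of cheating is unavoidable. Suppose there are two submissions of equal cost, one valid and one invalid, and each has an equally costly test that passes only that submission. Swapping the submissions and their tests is a symmetry of the game induced by any mechanism that does not inspect proofs. With only strategic players, every equilibrium that adopts the valid proof has a mirror image that adopts the invalid one.

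To show that the secret is needed, consider any finite *one-phase mechanism* with $n\ge1$ verifiers. It sends each player a private signal. The prover then abstains or submits, and sends a report. If she submits, each verifier runs a procedure and reports its output. Payments and adoption depend only on the signals, the reports and whether there was a submission. A verifier can send any report blindly, or relabel a procedure's output, at no cost.

**Theorem 5 (No Soundness without a Secret).** *Suppose some invalid submission is free, and take any equilibrium of a one-phase mechanism with strategic players and no communication. There is a transfer-free device that reads the mechanism's signals, and an equilibrium under that device, in which:*

- *payments and adoption have the same joint law as before;*
- *every submission is invalid; and*
- *no player incurs any cost.*

The proof is in Appendix A.8. A public scoring rule sends no private signals, so for such a rule the device is an ordinary source of correlated randomness. Hence no choice of flags or scoring matrix can match the guarantee of Theorem 2.

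## 8. Discussion

A client without ground truth cannot learn what was computed, but she can learn what it cost. When the motive for cheating is to save computation, this is enough to exclude fraud from every equilibrium with direct talk. Three limitations suggest further work.

1. **Secrecy.** The client must keep a secret, so the mechanism cannot run as a fully transparent contract. Theorem 3 also requires that payments and adoption stay hidden from the side contract. We assume such channels and do not construct them.
2. **Stronger adversaries.** We do not cover long-lived relationships, or provers who value a wrong result for its own sake. Theorem 3 bounds the gain of the pair only, and an outside accomplice who collects the burned money is beyond its scope.
3. **Stakes.** Soundness needs only $D=2p$, but our liveness bound needs $D$ of order $c/(\kappa\delta^2)$, which is large when $\gamma$ is small. We do not know the optimal stake.

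## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 1

Say that the verifier *hedges* if she rejects blindly with probability $p/D$ and otherwise accepts blindly. Hedging is free and gives $\mathbb E[W]=0$ against every submission. Declining the dry run and hedging therefore yields exactly $0$, whatever the prover does. Buying the dry run yields at most $-\delta p$. If she bought it with positive probability, declining and hedging on that event would be a strict improvement. ∎

### A.2 Proof of Lemma 2

By Lemma 1 there are no dry runs. Let $m_h(x)$ be the probability of transcript $h$ and submission $x$, given a real round. Let $t_h(x)$ be the same probability given a test round. Write $m_h$ and $t_h$ for their sums over $x\in X$.

If the verifier uses procedure $y$ after $h$, that transcript contributes $\frac12\Phi_h(y)$ to her utility, where
$$\Phi_h(y)=\sum_x m_h(x)\big[\delta\big(p-Dr(x,y)\big)-k(x,y)\big]-\sum_x t_h(x)\big[p-Dr(x,y)+k(x,y)\big].$$
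Her equilibrium mixture $y_h$ maximizes $\Phi_h$.

If $t_h(x)>0$, then $x$ is chosen by a strategic prover, so $u_T(x,h)\ge0$ and hence $p-Dr_h(x)\ge0$. Therefore
$$\Phi_h(y_h)\ \le\ \delta p\,m_h-\delta D\sum_x m_h(x)r_h(x)\ \le\ \delta p\,m_h. \tag{5}$$
Blind rejection gives $\Phi_h=(D-p)(t_h-\delta m_h)$. Comparing with (5) yields $(D-p)t_h\le\delta Dm_h$. Since $D\ge2p$,
$$t_h\le2\delta\,m_h\qquad\text{for every }h. \tag{6}$$
Inequalities (5) and (6) hold for every $\epsilon\in[0,1]$.

Now suppose $\pi_T(h)>0$. A strategic prover who reaches $h$ in a test round then submits with certainty, so $t_h=(1-\epsilon)\mu_T(h)$. Also $m_h\le(1-\epsilon)\mu_R(h)+\epsilon\mu_A(h)$. By (6) and $\epsilon\le\frac12$,
$$\mu_T(h)\le2\delta\big(\mu_R(h)+\mu_A(h)\big)\qquad\text{whenever }\pi_T(h)>0. \tag{7}$$

Let $U_T=\sum_h\mu_T(h)\pi_T(h)$ be the strategic prover's utility in a test round. In such a round she could talk as she does in a real round, or as an altruist does, and then act optimally. Hence
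$$\sum_h\mu_R(h)\pi_T(h)\le U_T,\qquad \sum_h\mu_A(h)\pi_T(h)\le U_T. \tag{8}$$
Multiply (7) by $\pi_T(h)$, sum over $h$ and apply (8). This gives $U_T\le4\delta U_T$, so $U_T=0$. Since $\pi_T\ge0$, it vanishes on the support of $\mu_T$, and by (8) also on the support of $\mu_R$. ∎

### A.3 Proof of Lemma 3

Every test submission after $h$ has $u_T\ge0$. It thus costs at most $p<G$ and is invalid.

Let $y'$ run the audit with probability $\lambda=p/(\kappa D)\le1$ and otherwise accept blindly. It costs at most $\lambda c$ and accepts every valid submission. For invalid $x$ it gives $p-Dr(x,y')\le p-D\lambda\kappa=0$. By (6), $t_h\le m_h$, so
$$\Phi_h(y')\ \ge\ \delta p\,m_h-\lambda c\,(m_h+t_h)\ \ge\ (\delta p-2\lambda c)\,m_h .$$
Comparing with (5) and dividing by $m_h>0$ gives $\delta D\bar r_h\le2\lambda c$. Equivalently, $2D\bar r_h\le\beta p$. Some valid $x$ has $r_h(x)\le\bar r_h$, and it earns at least $(1+\delta-\beta)p-G$ in a real round. ∎

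### A.4 Proof of Theorem 1

**(i)** An altruistic prover submits only valid proofs. Suppose a strategic prover submits $x$ after $h$ in a real round with positive probability. Then $u_R(x,h)\ge0$, because she could abstain. Also $u_T(x,h)\le\pi_T(h)=0$ by Lemma 2. By (4), $x$ is valid.

Utilities are nonnegative because the prover can abstain and the verifier can hedge. In a real round the client pays at most $(1+\delta)p+\delta p<(1+2\delta)G$. In a test round the payments cancel.

**(ii)** The bound on $D$ gives $\beta\le\delta/4$. Let $\epsilon>0$. An altruist sends every message with positive probability, so the support of $\mu_A$ contains that of $\mu_R$. At each $h$ in the support of $\mu_A$ we have $m_h>0$, and all real-round submissions are valid by (i). Lemma 3 and (1) give
$$\pi_R(h)\ \ge\ \big(1+\tfrac34\delta\big)p-G\ \ge\ \tfrac14\delta p\ >\ 0 .$$
So the prover never abstains in a real round. After each such transcript, the rejection probability is at most $\beta p/(2D)\le\delta$.

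For $\epsilon=0$, take equilibria in mixed strategies along a sequence $\epsilon_j\downarrow0$ and pass to a convergent subsequence. Utilities and outcome probabilities are continuous in $\epsilon$ and in the strategies. The limit is therefore an equilibrium with the same properties. ∎

### A.5 Proof of Theorem 2

**(i)** Fix a verifier $i$ outside the coalition. Write $\mathbb E_R$ and $\mathbb E_i$ for expectations given a real round and given a test of $i$. Verifier $i$ can secure $0$ by hedging. Her equilibrium utility is at most $\frac{\delta p}{2n}-\frac1{2n}\mathbb E_i[W_i]$. Thus $\mathbb E_i[W_i]\le\delta p$, and the coalition's utility in a test of $i$ is at most $\delta p$.

Let $I$ indicate an invalid submission. When the coalition submits in a real round, its verifiers receive at most $\delta p$ in total. Its utility is then at most $(1+2\delta)p-2D\rho_i-e$. It could replace every invalid submission by abstention, so
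$$\mathbb E_R\big[\big((1+2\delta)p-2D\rho_i-e\big)I\big]\ge0. \tag{9}$$

Consider the following deviation in a test of $i$. The coalition communicates exactly as in a real round. If its real-round strategy calls for an invalid submission, it makes that submission, and otherwise it abstains. Its own verifiers vote blindly. Neither the device nor the other verifiers observe the offer, so the deviation earns
$$\mathbb E_R[(p-D\rho_i-e)I]=\tfrac12\mathbb E_R\big[\big((1+2\delta)p-2D\rho_i-e\big)I\big]+\tfrac12\mathbb E_R\big[\big((1-2\delta)p-e\big)I\big].$$
By (9) and (2), this is at least $\frac13\gamma p\,\mathbb E_R[I]$. It is also at most $\delta p$. Hence $\mathbb E_R[I]\le3\delta/\gamma$.

**(ii)** Add altruistic provers with probability $\epsilon\in(0,\frac12]$, and fix an equilibrium. Let $m(x)$ and $t_i(x)$ be the probabilities of submission $x$ in a real round and in a test of $i$, with sums $m>0$ and $t_i$. Multiplied by $2n$, verifier $i$'s utility from procedure $y$ is
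$$\sum_x\big(\delta m(x)-t_i(x)\big)\big(p-Dr(x,y)\big)-\sum_x\Big(n\,m(x)+\sum_jt_j(x)\Big)k(x,y).$$

The comparison with blind rejection in A.2 gives $t_i\le2\delta m<1-\epsilon$. So the strategic prover sometimes abstains in a test of $i$, and no submission has positive utility there. Her real-round utility is at most its value when only the rejections of $i$ are counted. By (4), all real-round submissions are valid.

Let $\bar r_i$ be the average probability that $i$ rejects a real-round submission. The comparison with $y'$ in A.3 gives $\delta D\bar r_i\le2n\lambda c$. Hence
$$2D\sum_i\bar r_i\le n^2\beta p\le\delta p/4 .$$
By the union bound, some valid submission earns at least $\delta p/4$. The prover therefore always submits in a real round, and is rejected with probability at most $\delta$. Let $\epsilon\downarrow0$ as in A.4. ∎

### A.6 Proof of Theorem 3

Let $N$ be the event that the verifier declines the dry run. For a random variable $Z$, define
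$$\langle Z\rangle_R=\mathbb E[Z\mathbf 1_N\mid\text{the coin says real}],\qquad \langle Z\rangle_T=\mathbb E[Z\mathbf 1_N\mid\text{the coin says test}].$$
We use one deviation for each player.

**The prover.** When told "test", she can behave as if she had been told "real". Neither the verifier nor the device sees the offer. On $N$, the messages, submission, verdict and side transfers then have their real-round law. Equilibrium requires
$$\langle W-e+s_P\rangle_T\ \ge\ \langle W-e+s_P\rangle_R. \tag{10}$$

**The verifier.** Whenever her strategy declines the dry run, she can buy it and then behave as if she had declined. The prover is told "real" whatever the coin says, and neither she nor the device sees the purchase. Play again has its real-round law. Equilibrium requires
$$\tfrac12\langle\delta W-k+s_V\rangle_R+\tfrac12\langle-W-k+s_V\rangle_T\ \ge\ \langle-\delta p-k+s_V\rangle_R .$$
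Multiply by $2$ and use $W\le p$ to obtain
$$\langle-W-k+s_V\rangle_T\ \ge\ \langle-k+s_V\rangle_R-3\delta p. \tag{11}$$

Add (10) and (11). The left side is $-\langle e+k+b\rangle_T\le0$. Therefore
$$\langle W\rangle_R\ \le\ \langle e+k+b\rangle_R+3\delta p. \tag{12}$$

**(i)** In a real round the client pays
$$Q=W+\delta p\sigma+\delta W-D\rho\ \le\ W+2\delta p-D\rho .$$
In test rounds and dry runs, the pair's joint utility is nonpositive on every path. By (12), the sum of their expected utilities is at most
$$\tfrac12\langle Q-e-k-b\rangle_R\ \le\ \tfrac12\big(5\delta p-D\langle\rho\rangle_R\big)\ \le\ \tfrac52\delta p. \tag{13}$$

**(ii)** If the sum is nonnegative, (13) gives $D\langle\rho\rangle_R\le5\delta p$. Since $p\sigma=W+D\rho$, inequality (12) yields
$$p\langle\sigma\rangle_R\le\langle e+k+b\rangle_R+8\delta p .$$
Let $I$ indicate an invalid submission. Assumption 1 gives $e\le G\sigma-\gamma GI$. Using $G-p\le\delta p/2$,
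$$\gamma G\langle I\rangle_R\ \le\ (G-p)+8\delta p+\langle k+b\rangle_R\ \le\ 9\delta G+\langle k+b\rangle_R .$$
An invalid proof is adopted with probability at most $\frac12\langle I\rangle_R$, and $\frac12\langle k+b\rangle_R\le\mathbb E[k+b]$. The claim follows. ∎

### A.7 Proof of Theorem 4

After any bid $p$ made with positive probability, play is an equilibrium of the corresponding secret-wager game. Its share of altruists is the posterior probability $\epsilon_p$, which is zero unless $p=p^*$. At $p^*$, condition (1) holds and
$$\beta=\frac{c\,\delta^2}{2p^*}\le\delta^2 .$$
Let $U$ be twice the strategic prover's equilibrium utility. At every bid she uses, her real-round and test-round utilities sum to $U$.

**Step 1: $U\ge(1-2\delta)\delta p^*$.** Altruists bid $p^*$, so this bid has positive probability. Consider a transcript $h$ in the support of $\mu_A$ after this bid. There are two cases.

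- If an invalid real-round submission follows $h$ with positive probability, then (4) gives $\pi_T(h)\ge\gamma p^*/3\ge\delta p^*$.
- Otherwise, Lemma 3 gives $\pi_R(h)\ge(1+\delta-\delta^2)p^*-G\ge(1-2\delta)\delta p^*$.

In both cases $\pi_R(h)+\pi_T(h)\ge(1-2\delta)\delta p^*$. The strategic prover can bid $p^*$, talk as an altruist does, and then act optimally. This proves the claim.

**Step 2: bids with $\epsilon_p\le\frac12$.** Fix such a bid $p$. Let $a$ be the probability that a strategic prover who bids $p$ submits and is accepted in a real round. By Lemma 2, her test-round utility is $0$, and each of her real-round submissions has $u_T\le0$. The second identity in (3) and $D\ge\delta p$ give
$$U\ \le\ \mathbb E[\delta p\sigma-D\rho]\ \le\ \delta p\,a ,$$
where the expectation is over her real rounds after bid $p$. By Step 1,
$$a\,p\ \ge\ (1-2\delta)p^*. \tag{14}$$

Each of her real-round submissions $x$ has $u_R\ge0\ge u_T$. The first identity in (3), together with (14), gives
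$$e(x)\ \ge\ (1-\delta)p\ \ge\ \frac{(1-\delta)(1-2\delta)}{a\,(1+\delta^2)}\,G\ \ge\ \frac{(1-3\delta)G}{a}.$$
Since $a\le1$ and $3\delta<\gamma$, every such $x$ is valid. By (14) we have $a>0$, so at least one such $x$ exists. Substituting $e(x)=G$ shows that $a\ge1-3\delta$ and $p\le G/(1-\delta)$.

**Step 3: conclusion.** The only bid that can have $\epsilon_p>\frac12$ is $p^*$. If it does, the probability that the prover is strategic and bids $p^*$ is less than $\epsilon$. Invalid real-round submissions can occur only on that event, which proves the first claim.

With probability at least $1-2\epsilon$, the prover is strategic and makes a bid covered by Step 2. A real round therefore adopts a valid proof with probability at least $(1-2\epsilon)(1-3\delta)\ge1-2\epsilon-3\delta$.

Finally, every bid made in equilibrium is at most $G/(1-\delta)$. The client pays at most $(1+2\delta)G/(1-\delta)\le(1+4\delta)G$. ∎

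### A.8 Proof of Theorem 5

Let $x_0$ be a free invalid submission. The device reads the signals and simulates the given equilibrium. It draws the prover's action $\tilde x$ and her report, and then the verifiers' procedures and their outputs on $\tilde x$. If $\tilde x$ is abstention, it draws those outputs on $x_0$ instead.

It tells the prover her simulated report and whether to submit. It tells each verifier her simulated output. In the proposed equilibrium, the prover submits $x_0$ when told to submit, and every player blindly sends the report she was given. The three listed properties are immediate. It remains to check deviations.

**A verifier.** The actual submission is always $x_0$, so examining it reveals nothing about the simulation. Any deviation therefore amounts to a random relabeling of her simulated output, which may depend on her signal. She could have applied the same relabeling in the original game at unchanged cost. It cannot raise her expected payment.

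**The prover.** Her choice among submissions does not affect the verifiers' reports. Match any deviation with a deviation in the original game that sends the same reports, as follows.

- Where she is told to submit and does so, she keeps $\tilde x$.
- Where she abstains, she also abstains in the original game.
- Where she is told to abstain but submits, she submits $x_0$.

The two deviations have the same expected payment. The matched deviation costs no more than her original equilibrium strategy, so that payment is at most her equilibrium payment.

Thus no player can raise her expected payment, and all costs are already zero. ∎
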